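# Sharp Heavy-Traffic Delay and Optimal Distributive Control for Two-Hop MIMO Cooperative Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study delay-optimal relay selection, stream allocation and power control in a two-hop MIMO system with $M$ buffered half-duplex relays, when both hops limit the throughput. Let the arrival rate $\lambda$ lie $\varepsilon$ below capacity. We prove that the minimum average delay over all centralized policies is asymptotic to $\kappa/(\lambda\sqrt\varepsilon)$, and we identify $\kappa$ through a limiting Bellman equation. A distributive two-stage auction meets every power constraint exactly and attains the minimum within a factor $1+O(\varepsilon^{1/4}\log(1/\varepsilon))$. This replaces the qualitative optimality theorem of Wang, Lau and Cui by a sharp constant and a rate. We also determine what per-node value functions can achieve. Explicit Airy-type functions are optimal up to a constant factor, but no convex nondecreasing per-node value functions attain $\kappa$.

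## I. Introduction

Buffers allow a relay network to use each hop when its channel is good, and allow one half-duplex relay to receive while another transmits [1], [2]. The price is queueing delay. Minimizing this delay under average power constraints is a constrained Markov decision process (MDP) with coupled queues. Wang, Lau and Cui [1] approximated its value function by a sum of per-node functions, learned online, and implemented the resulting policy by a two-stage auction. Their Theorem 2 states that the scheme is asymptotically globally optimal for large buffers and heavy traffic. It gives no rate and no expression for the optimal delay. Since that delay diverges in heavy traffic, the sense of the approximation matters.

Later work on relays includes a further approximate-MDP design [3] and threshold policies for one relay with on/off links [4], [5]. Quantitative delay laws are known for single-hop systems. Berry and Gallager [6] showed that operating within $\varepsilon$ of the minimum power forces delay $\Omega(\varepsilon^{-1/2})$. Neely [7] extended this bound to multiuser downlinks and achieved $O(\varepsilon^{-1/2}\log(1/\varepsilon))$; see also [8]. For one queue with controlled arrivals, Qu and Varma [9], improving on Kim and Randhawa [10], recently obtained $\Theta(\varepsilon^{-1/2})$, with upper and lower constants that differ by a factor $\sqrt{56}$ for strictly concave rewards. We know of no result giving the constant for a power-controlled network of coupled queues.

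In this paper we find that constant for the model of [1], assuming that both hops are bottlenecks, and attain it with a distributive policy at a polynomial rate (Theorem 1). The policy uses a joint value function, which the relays can evaluate if two extra numbers are broadcast per frame. Theorem 2 explains this departure from [1]. Per-node value functions give the optimal order, with no logarithmic loss, but convex nondecreasing ones always lose a constant factor. For such functions, the optimality asserted in [1] therefore cannot hold in the sense of delay ratios.

Several ideas are borrowed. The model and the auction are from [1]. Centering prices at a dual optimum follows [11], scheduling by the gradient of an approximate value function follows [12], and safety stocks follow [13]. Second-order expansion of a Bellman equation is studied in [14], and a one-dimensional drift control problem appears in [10]. Our limiting equation is of the state-constrained type introduced by Lasry and Lions [15]. We prove the estimates needed on the orthant, together with the required smoothness of the MIMO dual function.

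## II. System Models

### A. System Architecture and Physical Layer Model

A source $S$ reaches a destination through $M\ge2$ half-duplex relay stations (RSs). The source and the destination have $N_T$ antennas, and each RS has $N_R$. Put $d=M+1$. Vectors in $\mathbb R^d$ are indexed by $i\in\{S,1,\dots,M\}$, with unit vectors $e_i$ and all-ones vector $\mathbf 1$. Rates are in nats per frame.

**Assumption 1 (Channel Fading).** The matrices $\mathbf H_{S,m}$, $\mathbf H_{n,D}$ and $\mathbf H_{n,m}$ have i.i.d. $\mathcal{CN}(0,1)$ entries and are redrawn independently in each frame. Their collection is denoted by $\mathbf H$.

A *mode* $(m,k,n)$ consists of a receiving RS $m$, a number $0\le k\le\min(N_T,N_R)$ of source streams, and a transmitting RS $n\ne m$.

- **S-R link.** Its gains are the $k$ largest squared singular values of $\mathbf H_{S,m}$. The decorrelator $\mathbf G_m$ projects on the corresponding left singular vectors.
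- **R-D link.** RS $n$ precodes in the null space of $\mathbf G_m\mathbf H_{n,m}$. Its gains are the $\min(N_T,N_R-k)$ nonzero squared singular values of $\mathbf H_{n,D}$ restricted to that space.

A link with gains $g_j$ and stream powers $p_j$ supports any rate up to $\sum_j\log(1+g_jp_j)$. An *action* consists of a mode, a power vector $p\in\mathbb R_+^d$ supported on $\{S,n\}$, and supported rates $r$ (S-R) and $s$ (R-D). We record it as

$$\mu=r(e_S-e_m)+s\,e_n,\qquad v=(\mu,-p).\tag{1}$$

### B. Bursty Source Model and Queue Dynamics

Each node has a buffer of size $N_Q\le\infty$, and $X(t)$ nats arrive at the source at the end of frame $t$. As in [1], the queues evolve coordinatewise by

$$Q(t+1)=\min\{(Q(t)-\mu(t))^++X(t)e_S,\;N_Q\},\qquad Q(0)=0.\tag{2}$$

**Assumption 2 (Arrival Process).** The $X(t)\ge0$ are i.i.d. with mean $\lambda$ and independent of the fading. As $\lambda$ approaches the capacity $\lambda^*$ defined below, a fixed exponential moment of $X$ stays bounded and $\operatorname{Var}X=\sigma^2+O(\lambda^*-\lambda)$.

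Poisson arrivals of packets of fixed size satisfy this assumption.

### C. Distributive Contention Protocol

Let $\theta=(w,\gamma)\in\mathbb R^{2d}$ be a vector of queue prices and power prices in the set $\Theta=\{0<w_m<w_S\text{ for all }m,\ \gamma>0\}$. The auction maximizes

$$\theta\cdot v=[(w_S-w_m)r-\gamma_Sp_S]+[w_ns-\gamma_np_n].\tag{3}$$

Each bracket is maximized by water-filling. On a link with rate weight $\omega$ and power price $\gamma$, a stream of gain $g$ has

$$\text{rate }u=\log^+\frac{\omega g}{\gamma},\qquad\text{power }\frac\omega\gamma(1-e^{-u}),\qquad\text{surplus }\omega\chi(u),\tag{4}$$

where $\chi(u)=u-1+e^{-u}$. We call $\gamma/\omega$ the *cutoff* of the link.

In the first stage, RS $m$ broadcasts its S-R surplus for each $k$. In the second stage, RS $n$ bids the maximum, over $m\neq n$ and $k$, of that surplus plus its own R-D surplus. The highest bid wins. This is the protocol of [1] with signs reversed. RS $n$ needs only its own links, including the effective channels $\mathbf G_m\mathbf H_{n,m}$. We write $v(\theta,\mathbf H)$ for the outcome.

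## III. Constrained Markov Decision Problem Formulation

### A. Delay-Optimal Control

A policy may be centralized and randomized, and may use the current $\mathbf H$ and the entire past. Let $P=(P_S,P_R,\dots,P_R)>0$ be the power budgets, and fix a drop budget $D\in(0,1]$.

**Problem 1 (Delay-Optimal Control).** Minimize $\overline T=\overline Q/\lambda$, where $\overline Q=\limsup_\tau\frac1\tau\sum_{t<\tau}\mathbb E[\mathbf 1\cdot Q(t)]$, subject to

$$\limsup_\tau\frac1\tau\sum_{t<\tau}\Pr[Q_S(t)=N_Q]\le D,\qquad\limsup_\tau\frac1\tau\sum_{t<\tau}\mathbb E\,p_i(t)\le P_i\quad\text{for all }i.\tag{5}$$

The infimum is denoted by $\overline T^*$.

### B. Lagrangian Approach and the Operating Point

Let $\Phi(\theta)=\mathbb E\max_v\theta\cdot v$. This function is convex and homogeneous of degree one.

**Lemma 1 (Smoothness of the Dual Function).** For each $\theta\in\Theta$, the maximizer $v(\theta,\mathbf H)$ is almost surely unique and continuous at $\theta$. The functions $\Phi$ and $\mathbb E[vv^T]$ are $C^\infty$ on $\Theta$, and $\mathbb Ev=\nabla\Phi$.

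*Proof.* See Appendix A.

Define

$$\lambda^*=\inf\{\Phi(\theta)+\gamma\cdot P:\ w=(1,b,\dots,b),\ 0<b<1,\ \gamma=(\gamma_S,\gamma_R,\dots,\gamma_R)>0\}.\tag{6}$$

The capacities of the two hops, each operated alone, are

$$C_{SR}=\min_{\gamma>0}\{\mathbb E\max(r-\gamma p_S)+\gamma P_S\},\qquad C_{RD}=\min_{\gamma>0}\{\mathbb E\max(s-\gamma p_n)+\gamma MP_R\}.$$

**Assumption 3 (Both Hops Are Bottlenecks).** $\lambda^*<\min(C_{SR},C_{RD})$.

**Remark 1 (Interpretation of Assumption 3).** The assumption says that the half-duplex and nulling constraints cost some throughput. It holds on an open set of budgets that contains all those with $C_{SR}=C_{RD}$. To see this, take $b=1/2$ and half of the two minimizing power prices in (6). With positive probability exactly two links exceed their cutoffs and they belong to the same RS. Hence $\lambda^*<(C_{SR}+C_{RD})/2$.

**Lemma 2 (Operating Point).** The infimum in (6) is attained at some $\theta^*=(w^*,\gamma^*)$, and

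$$\nabla\Phi(\theta^*)=(\lambda^*e_S,-P),\qquad\Phi(\theta^*)=\lambda^*-\gamma^*\cdot P.\tag{7}$$

The Hessian $K$ of $\Phi$ at $\theta^*$ in the variables $(w,\gamma_S)$ is positive definite. So are

$$A=\nabla_w^2\Phi(\theta^*)\qquad\text{and}\qquad\Sigma=\sigma^2e_Se_S^T+\operatorname{Cov}\mu(\theta^*,\mathbf H).$$

Moreover, $A$ is not diagonal.

*Proof.* See Appendix B.

Every decision rule satisfies $\theta^*\cdot\mathbb Ev\le\Phi(\theta^*)$. By (7), no rate above $\lambda^*$ can be carried within the power budgets.

From now on $\lambda=\lambda^*-\varepsilon$, with $\varepsilon>0$ sufficiently small. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $\varepsilon$, $N_Q$ or the policy.

### C. Limiting Bellman Equation

Write $|u|_A^2=u^TAu$ and $\mathcal O=(0,\infty)^d$, and define

$$\mathcal Lf=\tfrac12\operatorname{tr}(\Sigma\nabla^2f)-\tfrac12|\nabla f|_A^2.\tag{8}$$

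**Definition 1 (Regular Function).** A convex $C^3$ function $W$ on $\mathcal O$, symmetric in the relay coordinates, is *regular* if $G_W=1+|\nabla W|$ satisfies

$$c\le\frac{G_W(x)}{1/\min_ix_i+|x|^{1/2}}\le C,\qquad|\nabla^jW|\le CG_W^j\quad(j=2,3).\tag{9}$$

We use two consequences of this definition.

- The sublevel sets of $G_W$ are compact in $\mathcal O$, and by convexity the gradient flow does not leave them. So $W$ has a nonempty compact set of minimizers, and $W(x)\ge c|x|-C$. We normalize $\min W=0$.
- The function $1/G_W$ is Lipschitz. So the ball of radius $c/G_W(x)$ about $x$ lies in $\mathcal O$, and on it $G_W$ stays within a factor 2 of $G_W(x)$.

**Lemma 3 (Limiting Bellman Equation).** There are $\eta>0$ and a regular $C^\infty$ function $V$ with

$$\mathcal LV(x)+\mathbf 1\cdot x=\eta\qquad(x\in\mathcal O).\tag{10}$$

*Proof.* See Appendix C.

## IV. Distributive Algorithm and Its Optimality

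### A. Distributive Control Policy

Put $L=\varepsilon^{-1/4}$ and $h=C_*L^{-1}\log(1/\varepsilon)$, where the constant $C_*$ is fixed in Appendix F. A regular $W$ has the convex differentiable envelope

$$W_L(x)=\inf_{y\in\mathcal O}\{W(y)+L|x-y|_1\},\qquad x\in\mathbb R^d.\tag{11}$$

**Algorithm 1 (Auction with Value Function $W$ and Parameters $\delta,\beta$).**

- **Step 1 [Prices].** The nodes keep counters $\widehat Q(t)$ that follow (2) with $N_Q=\infty$. They set
$$w(t)=w^*+\delta\,\nabla W_L(\delta\widehat Q(t)-h\mathbf 1),\qquad\gamma=\gamma^*+\beta e_S.\tag{12}$$
- **Step 2 [Auction].** The action is chosen by the auction of Section II-C at these prices.
- **Step 3 [Update].** The two winners announce $r$ and $s$, and the source announces its new counter.

The shift $h$ is a safety stock. The scalars $\delta$ and $\beta$ serve as Lagrange multipliers for the power constraints.

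### B. Asymptotic Optimality

For $\eta'>0$ put $\kappa(\eta')=2(\eta'/3)^{3/2}$. Throughout, $\varepsilon^{-2}\le N_Q\le\infty$.

**Lemma 4 (Converse).** Let $W$ be regular with $\mathcal LW+\mathbf 1\cdot x\ge\eta'>0$. Every policy with $\limsup_\tau\frac1\tau\sum_{t<\tau}\gamma^*\cdot(\mathbb Ep(t)-P)\le0$ has
$$\overline Q\ge\kappa(\eta')\varepsilon^{-1/2}-C\varepsilon^{-1/4}.$$

*Proof.* See Appendices D and E.

**Lemma 5 (Achievability).** Let $W$ be regular with $\mathcal LW+\mathbf 1\cdot x\le\eta'$. There are $\delta\in[c\sqrt\varepsilon,C\sqrt\varepsilon]$ and $|\beta|\le\varepsilon^{3/4}$ for which Algorithm 1 satisfies (5), meets all power constraints with equality, and has
$$\overline Q\le\kappa(\eta')\varepsilon^{-1/2}+C\varepsilon^{-1/4}\log(1/\varepsilon).$$

*Proof.* See Appendices D and F.

Taking $W=V$ in both lemmas gives the main result.

**Theorem 1 (Sharp Global Optimality in Heavy Traffic).** Let Assumptions 1–3 hold, let $N_Q\ge\varepsilon^{-2}$, and put $\kappa=2(\eta/3)^{3/2}$. Let $\Pi$ be Algorithm 1 with $W=V$ and the parameters of Lemma 5. Then $\Pi$ is feasible for Problem 1, and

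$$\frac\kappa{\sqrt\varepsilon}-\frac C{\varepsilon^{1/4}}\ \le\ \lambda\overline T^*\ \le\ \lambda\overline T(\Pi)\ \le\ \frac\kappa{\sqrt\varepsilon}+\frac{C\log(1/\varepsilon)}{\varepsilon^{1/4}}.\tag{13}$$

In particular, $\overline T(\Pi)/\overline T^*=1+O(\varepsilon^{1/4}\log(1/\varepsilon))$.

The theorem also shows that the constant $\eta$ in Lemma 3 is unique.

### C. Performance of Per-Node Value Functions

**Definition 2 (Monotone Per-Node Policy).** A policy is *monotone per-node* if there are measurable functions $s_n(q,\mathbf H)$, nondecreasing in $q$, such that $s=s_n(Q_n,\mathbf H)$ whenever RS $n$ transmits and $k=0$. Its other decisions are unrestricted.

**Remark 2 (Relation to [1]).** Given a per-node value function $\widetilde V_n$ and a multiplier $\gamma_n>0$, the rule in [1, Lemma 3] minimizes $\gamma_np(s)+\widetilde V_n((Q_n-s)^+)$, where $p(s)$ is the least power supporting rate $s$. If $\widetilde V_n$ is convex and nondecreasing, this objective has decreasing differences in $(Q_n,s)$. Its unique minimizer is then nondecreasing in $Q_n$, so the policy satisfies Definition 2. The same holds for the closed-form rule of [1], whose water level is proportional to $\widetilde V_n'(Q_n)$.

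Let $-z_1\approx-2.338$ be the largest zero of the Airy function. For $a=(a_S,a_R,\dots,a_R)>0$ define

$$W^a(x)=-\sum_i\frac{\Sigma_{ii}}{a_i}\log\operatorname{Ai}(b_ix_i-z_1),\qquad b_i=\Big(\frac{2a_i}{\Sigma_{ii}^2}\Big)^{1/3},\qquad\eta_a=z_1\sum_i\frac1{b_i}.\tag{14}$$

The envelope of $W^a$ is again a sum of per-node functions. With this choice, RS $m$ needs only $\widehat Q_S$ and $\widehat Q_m$.

**Theorem 2 (Per-Node Value Functions).** Under the hypotheses of Theorem 1:

1. There is $c>0$ such that every feasible monotone per-node policy has $\overline T\ge(1+c)\overline T^*$ for all small $\varepsilon$.
2. If $\operatorname{diag}(a)\preceq A\preceq\varrho\operatorname{diag}(a)$, then Algorithm 1 with $W=W^a$ and suitable $\delta,\beta$ is feasible and has $\overline T\le\big(\sqrt\varrho+O(\varepsilon^{1/4}\log(1/\varepsilon))\big)\overline T^*$.

*Proof.* See Appendix G.

## V. Summary

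We have found the minimum heavy-traffic delay of the two-hop MIMO system, including its constant, and attained it by a distributive auction. Convex per-node value functions can achieve the right order but not the right constant.

The results have three limitations. Budgets for which a single hop determines the capacity are not treated. The parameters are set offline from the fading and arrival statistics, whereas [1] learns them. Finally, equation (10) does not depend on $\varepsilon$ or $N_Q$ and is solved only once, but it has $M+1$ variables, and we claim no complexity bound for solving it. The Airy policy avoids that computation.

## Appendix A: Proof of Lemma 1

The difficulty is that the winning mode changes with $\theta$. We remove this dependence by a change of variables in the gains.

**Step 1: The law of the gains.** Collect the gains that a link can have, over all modes, into one family. Its *top gains* are the nonzero squared singular values of the unrestricted channel matrix. They have the Wishart density and include the largest gain of the family.

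Condition on the matrices $\mathbf H_{S,m}$. By unitary invariance, the null spaces of $\mathbf G_m\mathbf H_{n,m}$, as $k$ varies, are uniformly distributed nested subspaces, independent over $(n,m)$. So the $2M$ families are independent. We claim that each has a density of the form

$$c\,\mathbf I[g\in\mathcal I]\prod_ig_i^{\alpha_i}\prod_{i<j}|g_i-g_j|^{\alpha_{ij}}\exp\Big(-\sum_{\rm top}g_i\Big),\tag{15}$$

where the exponents are integers and $\mathcal I$ is defined by order relations among the gains.

For an S-R link this is the Wishart density. For an R-D link and a fixed $m$, the spectra for successive $k$ have the law obtained by deleting columns of a Gaussian matrix. Appending a column to an $N_T\times j$ Gaussian matrix changes its nonzero squared singular values from $a$ to $b$ by a Markov step [16], [17]. The step density is a constant times

$$\mathbf I[a,b\text{ interlace}]\;\frac{\prod_{i<l}|b_i-b_l|}{\prod_{i<l}|a_i-a_l|}\;e^{\sum a_i-\sum b_i},$$

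with the extra factor $\prod b_i^{N_T-j-1}/\prod a_i^{N_T-j}$ when $j<N_T$. Multiplying a Wishart density by these kernels gives (15) for one $m$. Given the top gains, the chains for the $M-1$ values of $m$ are i.i.d. Their joint density is the product of $M-1$ such densities, divided by the $(M-2)$th power of the top density. This proves the claim.

**Step 2: The change of variables.** Fix $\theta^\circ\in\Theta$ and let $\theta$ be near it. Consider a link with parameters $(\omega^\circ,\gamma^\circ)$ and $(\omega,\gamma)$ at these two points. Put $u=\log(\omega^\circ g/\gamma^\circ)$ and

$$\mathcal T_\theta g=\frac\gamma\omega e^{\tilde u},\qquad\tilde u=\begin{cases}u,&u\le0,\\ \chi^{-1}\big(\omega^\circ\chi(u)/\omega\big),&u>0.\end{cases}$$

This is an increasing bijection of $(0,\infty)$, so it preserves $\mathcal I$. By (4), the surplus of $\mathcal T_\theta g$ at $\theta$ equals the surplus of $g$ at $\theta^\circ$. With a fixed tie-breaking order, the winning mode at $(\theta,\mathcal T_\theta g)$ is therefore independent of $\theta$.

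The function $\sqrt\chi$ is smooth on $[0,\infty)$ with positive derivative at $0$. Hence $\tilde u$ is smooth in $(\theta,u)$ for $u\ge0$, with $\partial_u\tilde u>0$. For large $u$ we have $\tilde u=(\omega^\circ/\omega)u+O(1)$ and $\chi'\to1$, and all derivatives of $\chi$ are bounded. For $\theta$ near $\theta^\circ$ this gives

$$\mathcal T_\theta'(g)\ge c(1+g)^{-1/2},\qquad|\partial_\theta^\alpha\mathcal T_\theta'(g)|\le C_\alpha(1+g)$$

for every multi-index $\alpha$. The ratios $\mathcal T_\theta g_i/g_i$ and $(\mathcal T_\theta g_i-\mathcal T_\theta g_j)/(g_i-g_j)$ are averages of $\mathcal T_\theta'$. They satisfy the same bounds with $g$ replaced by the largest gain $g_{\max}$.

**Step 3: Differentiation.** Substitute $g\mapsto\mathcal T_\theta g$ in the integrals defining $\Phi$ and $\mathbb E[vv^T]$. Take as reference measure the product of the densities (15) without their exponential factors. Its marginal on the top gains has a polynomial density. The new integrand is smooth in $\theta$, and each derivative is bounded by $C(1+g_{\max})^Ce^{-c\sqrt{g_{\max}}}$, which is integrable. So both functions are $C^\infty$.

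Finally, $\theta\mapsto\max_v\theta\cdot v$ is convex for each $\mathbf H$. Its left and right partial derivatives have equal means, so they agree almost surely. It is thus almost surely differentiable at $\theta$, with gradient $v(\theta,\mathbf H)$. The remaining claims follow. ∎

## Appendix B: Proof of Lemma 2

**Existence.** By ignoring one hop, we see that the objective in (6) is at least $\max\{(1-b)C_{SR},\,bC_{RD}\}$. By Assumption 3, $b$ stays away from $0$ and $1$ along a minimizing sequence. The objective then diverges if a power price tends to $0$ or $\infty$, so a minimizer exists. Stationarity and symmetry give $\partial_{w_m}\Phi=0$ and $\nabla_\gamma\Phi=-P$. Euler's identity gives $\partial_{w_S}\Phi=\lambda^*$.

**The matrix $\Sigma$.** Each of the following has positive probability: $\mu=0$; $\mu$ is a positive multiple of a given $e_n$; $\mu$ is a positive multiple of $e_S-e_1$. So no nonzero linear function of $\mu$ is almost surely constant.

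**The matrices $K$ and $A$.** For a direction $z=(\dot w,\dot\gamma_S)$, the number $z^TKz$ is the limit of $t^{-2}$ times the mean second difference of $\max_v\theta\cdot v$ with step $tz$. Freezing the mode that wins at $\theta^*$ can only lower this difference, and leaves it nonnegative. Fatou's lemma and (4) give

$$z^TKz\ge\mathbb E\sum_{\text{active streams}}\omega\,(\dot\omega/\omega-\dot\gamma/\gamma)^2.$$

Every link is active with positive probability, and the relay power prices are held fixed. So the right side is positive unless $\dot w_n=0$ for all $n$ and $\dot w_S/(1-b)=\dot\gamma_S/\gamma_S^*$.

After normalization, a step $t$ in this remaining direction multiplies all S-R surpluses by $1+t$ and changes no cutoff. Consider the event that all links of RSs $2,\dots,M$ are below cutoff. On it the maximum is $\max\{(1+t)Z_1,Z_2\}$, where $Z_1,Z_2$ are the unrestricted surpluses of the two links of RS 1. These are independent of each other and of the event. Conditioning on the directions of the two matrices and varying their norms shows that both laws dominate a multiple of Lebesgue measure on $[1,2]$. The second difference is $(tZ_1-|Z_1-Z_2|)^+$, whose mean is at least $ct^2$. Hence $K\succ0$, and its block $A$ is positive definite too.

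**$A$ is not diagonal.** Let $z=\mu-\mu'$ for two actions, so that $\mathbf 1\cdot z=s-s'$. If $n=n'$, then $z_n=s-s'$. Otherwise $z_n\ge s$ and $z_{n'}\le-s'$. In both cases $(\mathbf 1\cdot z)^2\le\sum_{m=1}^Mz_m^2$.

Take a maximum of finitely many functions $w\mapsto w\cdot\mu-\gamma^*\cdot p$. Its distributional Hessian is a sum over facets of $zz^T/|z|$ times surface measure, with $z$ as above. So the operator $\sum_{m=1}^M\partial_{w_m}^2-(\sum_i\partial_{w_i})^2$ maps it to a nonnegative distribution. This property survives monotone limits and expectations, and gives $\sum_{m=1}^MA_{mm}\ge\mathbf 1^TA\mathbf 1$. A diagonal $A$ would then have $A_{SS}\le0$, a contradiction. ∎

## Appendix C: Proof of Lemma 3

We penalize the state constraint and let a discount rate vanish. For $j\ge1$ put $c_j(x)=\sum_i(x_i^++jx_i^-)$ and

$$U_j(x)=\inf_u\mathbb E\int_0^\infty e^{-t/j}\big[c_j(Z_t)+\tfrac12|u_t|_A^2\big]dt,\qquad dZ=-Au\,dt+\Sigma^{1/2}dB,\quad Z_0=x.$$

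Here $B$ is a Brownian motion, and $u$ is adapted with $|u|\le j\operatorname{Lip}(c_j)$. The function $U_j$ is nonnegative, symmetric in the relays and $j\operatorname{Lip}(c_j)$-Lipschitz. It is convex because the cost is jointly convex in $(x,u)$.

For a nondegenerate diffusion with compact control set and nonnegative Lipschitz cost, the discounted value is a $C^2$ solution of its Bellman equation [18, Sec. 3.5]. The unconstrained minimizer $u=\nabla U_j$ is admissible, so

$$\tfrac12\operatorname{tr}(\Sigma\nabla^2U_j)+c_j=\tfrac12|\nabla U_j|_A^2+U_j/j\quad\text{on }\mathbb R^d.\tag{16}$$

**Upper gradient bound.** Multiply (16) by $\zeta^2$, with $\zeta\in C_c^\infty(\mathcal O)$. Integration by parts and Young's inequality give

$$\int\zeta^2\big(\tfrac14|\nabla U_j|_A^2+U_j/j\big)\le\int\zeta^2\,\mathbf 1\cdot x+C\int|\nabla\zeta|^2.$$

By monotonicity of the gradient, $|\nabla U_j(x+z)|\ge|\nabla U_j(x)|/2$ whenever $z$ is within $60^\circ$ of $\nabla U_j(x)$. A cutoff $\zeta$ on the ball of radius $\min_ix_i/2$ about $x$ therefore yields $|\nabla U_j(x)|\le C(1/\min_ix_i+|x|^{1/2})$, uniformly in $j$. It also follows that $U_j/j$ is locally bounded in $\mathcal O$, uniformly in $j$.

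**Lower gradient bound.** Put $G_j=(1+|\nabla U_j|^2+U_j/j)^{1/2}$. Convexity and (16) give $|\nabla^2U_j|+c_j\le CG_j^2$. Hence $G_j\ge c|x|^{1/2}$, and $1/G_j$ is $C$-Lipschitz on $\mathbb R^d$. Outside the closed orthant, $1/G_j\le Cc_j^{-1/2}\to0$. It follows that $\liminf_jG_j(x)\ge c/\min_ix_i$ in $\mathcal O$.

**Passage to the limit.** Along a subsequence, $U_j-U_j(\mathbf 1)\to V$ in $C^1_{\rm loc}(\mathcal O)$, and $U_j/j$ tends to a constant $\eta\ge0$. The limit solves (10) in distributions, and is smooth by interior elliptic regularity [19]. The bounds above give all of (9) except the bound on $\nabla^3V$.

For that bound, rescale the ball of radius $c/G_V(x)$ about $x$ to the unit ball. The rescaled function $V-V(x)$ has bounded $C^2$ norm. It solves (10) with $\eta-\mathbf 1\cdot x$ replaced by a bounded affine function. Two applications of the interior Schauder estimate bound its third derivatives at the center, so $|\nabla^3V|\le CG_V^3$.

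Finally, evaluating (10) at a minimizer $x_0$ of $V$ gives $\eta\ge\mathbf 1\cdot x_0>0$. ∎

## Appendix D: A One-Frame Estimate

Let $c\sqrt\varepsilon\le\delta\le C\sqrt\varepsilon$, so that $\delta L\le C/L$. Put $\xi=Xe_S-\mu$, $Y=\log(e+\|\mathbf H\|^2)$ and $\Lambda=\log^2(1/\varepsilon)$. Call a frame *good* if $X+Y\le\Lambda$, and *bad* otherwise. Since $X+Y$ has a bounded exponential moment, bad frames contribute less than any power of $\varepsilon$ to each of its moments.

For a function $f$, a point $x$ and a possibly randomized decision rule $v(\mathbf H)$, define

$$J(f)=\mathbb E\big[\gamma^*\cdot(p-P)+w^*\cdot\xi+f(x+\delta\xi)-f(x)\big].$$

Also put $\theta_f=(w^*+\delta\nabla f(x),\gamma^*)$ and $v^\circ=v(\theta_f,\mathbf H)$. The *gap* of the rule is $\Delta=\theta_f\cdot(v^\circ-v)\ge0$.

**Lemma 6 (One-Frame Estimate).** Let $f$ be $C_0L$-Lipschitz on $\mathbb R^d$, and let $1\le G\le C_0L$. Suppose that $f$ is $C^3$ on the ball of radius $1/(C_0L)$ about $x$, with $|\nabla^jf|\le C_0G^j$ there for $j=1,2,3$. Then, for a constant $C_1$ depending on $C_0$, every rule with finite mean power satisfies

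$$J(f)\ge-\varepsilon+\delta^2\big(\mathcal Lf(x)-C_1G^2/L\big)+\tfrac12\mathbb E\Delta.\tag{17}$$

The auction at prices $\theta_f+(0,\beta e_S)$, with $|\beta|\le\varepsilon^{3/4}$, satisfies

$$J(f)\le-\varepsilon+\delta^2\big(\mathcal Lf(x)+C_1G^2/L\big),\tag{18}$$

$$\mathbb E[f(x+\delta\xi)-f(x)]\le\delta^2\big(\mathcal Lf(x)-\tfrac12|\nabla f(x)|_A^2+C_1G^2/L\big).\tag{19}$$

*Proof.* Let $\rho(\xi)=f(x+\delta\xi)-f(x)-\delta\nabla f(x)\cdot\xi$. By definition,

$$J(f)=\lambda(1+\delta\partial_Sf)-\gamma^*\cdot P-\Phi(\theta_f)+\mathbb E\Delta+\mathbb E\rho(\xi).$$

Expand $\Phi$ at $\theta^*$, using (7) and $\delta G\le C/L$. This gives

$$J(f)=-\varepsilon-\tfrac12\delta^2|\nabla f|_A^2+\mathbb E\Delta+\mathbb E\rho(\xi)+O(\delta^2G^2/L).\tag{20}$$

Every action has $r+s\le CY+C\log(1+|p|)$ and $\theta_f\cdot v\ge-\Delta$. Hence $|v|\le C(Y+\Delta)$. In the same way, $|v|\le CY$ for an auction at any prices near $\theta^*$.

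*The auction.* Lemma 1 gives $\mathbb E\Delta=O(\beta^2)$ and

$$\mathbb E\xi=-\delta A\nabla f+O(\delta^2G^2+|\beta|),\qquad\mathbb E\xi\xi^T=\Sigma+O(\delta G).$$

On good frames $|\delta\xi|\le C\delta\Lambda=o(1/L)$, so Taylor's formula applies. On all frames $\rho$ is $(C/L)$-Lipschitz. Thus

$$\mathbb E\rho(\xi)=\tfrac12\delta^2\operatorname{tr}(\Sigma\nabla^2f)+O(\delta^2G^2/L).\tag{21}$$

Together with (20), these estimates prove (18) and (19).

*An arbitrary rule.* Let $\xi^\circ$ be the increment under $v^\circ$, and put $\Xi=\rho(\xi)-\rho(\xi^\circ)+\Delta/2$. By (20), and (21) for $v^\circ$, it suffices to show that $\mathbb E\Xi\ge-C\delta^2G^2/L$.

We always have $\Xi\ge\Delta/2-C(Y+\Delta)/L$. So $\Xi\ge-Y$ on bad frames, and $\Xi\ge0$ on good frames with $\Delta\ge1$. On good frames with $\Delta<1$, both increments are $O(\Lambda)$. There $2\Xi\ge\Delta-t|v-v^\circ|_1$ with $t=C\delta^2G^2\Lambda=o(1)$. Letting $e$ range over $\{\pm1\}^{2d}$,

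$$t|v-v^\circ|_1-\Delta=\max_e\,(\theta_f+te)\cdot(v-v^\circ)\le\sum_e(\theta_f+te)\cdot\big(v(\theta_f+te,\mathbf H)-v^\circ\big).$$

Each summand is nonnegative, with mean $\Phi(\theta_f+te)-\Phi(\theta_f)-te\cdot\nabla\Phi(\theta_f)=O(t^2)$. Since $t^2\le C\delta^2G^2\Lambda^2/L^2$, this proves (17). ∎

## Appendix E: Proof of Lemma 4

Take $\delta=\sqrt{3\varepsilon/\eta'}$. We may assume $\overline Q\le2\kappa(\eta')\varepsilon^{-1/2}$.

**Step 1: Averaging.** Let $\ell(t)\ge0$ be the vector of overflows in (2). Then $Q(t)+\xi(t)\le Q(t+1)+\ell(t)$ and

$$|\ell(t)|_1\le(X+r)\,\mathbf I[\mathbf 1\cdot Q(t+1)\ge N_Q].$$

By Markov's inequality, the indicator has long-run mean at most $C\varepsilon^{3/2}$. The power constraint bounds the long-run sixth moment of $X+r$. By Hölder's inequality, $|\ell|$ has long-run mean at most $C\varepsilon^{5/4}\le C\delta^2/L$.

Let $f$ be $C_0L$-Lipschitz, and let $J_t(f)$ denote $J(f)$ at $x=\delta Q(t)$, conditional on the past. The function $Q\mapsto w^*\cdot Q+f(\delta Q)$ is $C$-Lipschitz. It is nondecreasing in each coordinate, because $w^*>0$ and $\delta L\to0$. Telescoping gives

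$$\sum_{t<\tau}\mathbb EJ_t(f)\le\sum_{t<\tau}\mathbb E\big[\gamma^*\cdot(p(t)-P)+C|\ell(t)|\big]+C\,\mathbb E|Q(\tau)|.$$

Since $\overline Q<\infty$, we have $\liminf_\tau\mathbb E|Q(\tau)|/\tau=0$. We can therefore choose one horizon $\tau$ such that, for all these $f$,

$$\frac1\tau\sum_{t<\tau}\mathbb EJ_t(f)\le\frac{C\delta^2}L,\qquad\int\mathbf 1\cdot x\,d\nu_\varepsilon\le\delta(\overline Q+1).\tag{22}$$

Here $\nu_\varepsilon$ is the law of $\delta Q(t)$ at a uniformly random time $t<\tau$. Let $\overline\Delta$ denote the mean gap at that time.

**Step 2: The test function.** Choose a smooth concave $\varphi$ with $\varphi'=1-C_2/L$ on $[0,L^2]$, $\varphi'=0$ on $[2L^2,\infty)$, and $|\varphi''|+|\varphi'''|\le C/L^2$. The constant $C_2$ is fixed below. Put

$$f(x)=\varphi(W(z)),\qquad z_i=\max\{x_i+1/L,\ 1/(2L)\}.$$

If $W(z)\le3L^2$, then $|z|\le CL^2$, and so $G_W(z)\le C_3L$ by (9). Hence Lemma 6 applies at every $x\ge0$, with $G=\min\{G_W(z),C_3L\}$ and with $C_0$ independent of $C_2$. We take $C_0$ large enough that $f$ is $(C_0L/2)$-Lipschitz. We claim that

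$$\mathbf 1\cdot x+\mathcal Lf(x)-C_1G^2/L\ge\eta'-C/L\qquad(x\ge0).\tag{23}$$

The chain rule and the hypothesis on $W$ give

$$\mathbf 1\cdot x+\mathcal Lf\ge\varphi'\eta'+(1-\varphi')\,\mathbf 1\cdot x+\tfrac12\varphi'(1-\varphi')|\nabla W(z)|_A^2-\frac dL-\frac{CG^2}{L^2}.$$

Integrating (9) from $z$ to $z+\mathbf 1$ and then to $\mathbf 1$ shows that $W(z)\le C(L+|z|^{3/2})$. So either $\varphi'=1-C_2/L$ or $\mathbf 1\cdot x\ge cL^{4/3}$. In both cases the first two terms sum to at least $\eta'-C/L$.

If $\varphi'\ge1/2$, the third term is at least $C_2(cG^2-C)/L$. For large $C_2$, it absorbs the errors involving $G^2$, up to $O(1/L)$. If $\varphi'<1/2$, the second term is at least $cL^{4/3}$, while those errors are $O(L)$. This proves (23).

**Step 3: Conclusion.** Combine (17), (22) and (23), and use $\varepsilon/\delta^2=\eta'/3$:

$$\delta(\overline Q+1)\ge\frac{2\eta'}3+\frac{\overline\Delta}{2\delta^2}-\frac CL.\tag{24}$$

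Since $2\eta'/(3\delta)=\kappa(\eta')\varepsilon^{-1/2}$, the lemma follows. ∎

## Appendix F: Proof of Lemma 5

Evaluating the hypothesis at a minimizer of $W$ shows that $\eta'>0$. Let $(\delta,\beta)$ range over $[\delta_-,\delta_+]\times[-\varepsilon^{3/4},\varepsilon^{3/4}]$, where

$$\delta_-=\sqrt{\varepsilon/(2\eta')},\qquad\delta_+=\delta_-+5\eta'\sqrt\varepsilon/\kappa.$$

All estimates below are uniform on this rectangle. The prices (12) are within $o(1)$ of $\theta^*$ in every state.

**Step 1: The envelope.** By (9), $|\nabla W|$ diverges at $\partial\mathcal O$, so the closure of $W$ has no subgradient there [20, Thm. 26.1]. The infimum in (11) is thus attained at some $y=y(x)\in\mathcal O$. Optimality gives $|\nabla W(y)|_\infty\le L$, with $\partial_iW(y)=L\operatorname{sign}(x_i-y_i)$ whenever $x_i\ne y_i$.

For small $z$ we have $W_L(x+z)-W_L(x)\le W(y+z)-W(y)$. Hence the convex function $W_L$ is differentiable, with $\nabla W_L(x)=\nabla W(y)$. Put $G=G_W(y)\le CL$. We record three facts:

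- $x=y$ unless $G>L$.
- $\partial_iW_L(x)=-L$ when $x_i\le0$.
- $W_L(x)\ge\max\{L|x^-|_1,\ c|x|-C\}$.

Let $f=W_{CL}$ with $C$ large. Then $f=W$ on a ball of radius $c/L$ about $y$. So Lemma 6 applies to $f$ at $y$, and the auction in that lemma is the one run by Algorithm 1. Moreover, for every $z\in\mathbb R^d$,

$$W_L(x+z)\le W_L(y+z)+L|x-y|_1\le W_L(x)+f(y+z)-f(y).$$

**Step 2: Exponential drift.** Put $x=\delta\widehat Q-h\mathbf 1$. The next state is $x'=x+\delta(\xi+R)$, where $R=(\widehat Q-\mu)^-$ and $|R|\le CY$. On a good frame, $R_i>0$ implies $x_i'\le\delta\Lambda-h\le0$, so adding $\delta R$ does not increase $W_L$. Consequently

$$W_L(x')-W_L(x)\le Z:=f(y+\delta\xi)-f(y)+(CY/L)\,\mathbf I[\text{bad frame}].$$

By (19) and the hypothesis, $\mathbb E[Z\mid x]\le\delta^2(C-cG^2)$. We have $|Z|\le C\delta G|\xi|$ on good frames and $|Z|\le C(X+Y)/L$ always. Hence $\mathbb E[Z^2e^{|Z|}\mid x]\le C\delta^2G^2$.

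Let $U=e^{\alpha W_L}$, for a small constant $\alpha>0$ that does not depend on $C_*$. The conditional mean increment of $U$ is at most $\delta^2(C-cG^2)U$. Where $G$ is bounded by a constant, $x=y$ lies in a fixed compact set $\mathcal K$. Thus

$$\mathbb E[U(x')\mid x]-U(x)\le\delta^2\big(-cG^2U(x)+C\,\mathbf I[x\in\mathcal K]\big).\tag{25}$$

**Step 3: The stationary law.** Start in any compact set of states, and consider the following channel event. In the first frame only the link from $S$ to RS 1 is above cutoff, with gains that are bounded but large enough to empty the source counter. In each of the next $M$ frames only one R-D link is above cutoff, and these frames empty the relay counters in turn.

This event has positive probability and is independent of the arrivals. It leaves the counters at a sum of $M+1$ arrivals times $e_S$. Prefixing one more frame gives the same law. Hence the chain is irreducible and aperiodic, and compact sets are small.

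For such a chain, the drift condition (25) yields a unique invariant law $\pi$ with $\pi(U)<\infty$, and convergence of the means of functions dominated by $U$ [21, Thm. 15.0.1]. Expectations in the rest of this appendix are stationary. Integrating (25) gives $\mathbb E[G^2U]\le C$, and in particular

$$\mathbb EG^2\le C,\qquad\mathbb E|x|^2\le C.$$

Fix $C_*=8/\alpha$. On a good frame, $R\neq0$ forces $x_i\le-h/2$ for some $i$, and then $U\ge\varepsilon^{-4}$. So $\Pr[R\ne0]\le C\varepsilon^4$, and Cauchy–Schwarz gives

$$\mathbb E\xi=-\mathbb ER=O(\varepsilon^2).\tag{26}$$

By Lemma 1, the transition kernel is weakly continuous jointly in the state and in $(\delta,\beta)$. Tightness and uniqueness then make $\pi$, and hence $\mathbb Ep$, continuous in $(\delta,\beta)$. Uniqueness and symmetry also show that all RSs have the same mean power.

**Step 4: The cost.** Put

$$q=\mathbb E[\mathbf 1\cdot\widehat Q],\qquad F_1=\gamma^*\cdot(\mathbb Ep-P),\qquad F_2=\mathbb Ep_S-P_S.$$

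Stationarity gives $\mathbb EZ\ge0$. Averaging (18) and using (26), we obtain

$$F_1+\varepsilon\le\delta^2\big(\eta'-\mathbb E[\mathbf 1\cdot y]+C/L\big).$$

Also $\delta\,\mathbf 1\cdot\widehat Q\le\mathbf 1\cdot y+dh+|x|_1\mathbf I[G>L]$. The last term has mean at most $C/L$ by Cauchy–Schwarz. Therefore

$$\delta^3q+F_1+\varepsilon\le\delta^2(\eta'+Ch).\tag{27}$$

Moreover $F_1+\varepsilon\ge0$, because $\theta^*\cdot\mathbb Ev\le\Phi(\theta^*)$ and $w^*\cdot\mathbb E\mu=\lambda+w^*\cdot\mathbb ER\ge\lambda$.

**Step 5: Meeting the constraints.** We check the signs of $F_1$ and $F_2$ on the sides of the rectangle.

At $\delta=\delta_-$, (27) gives $F_1<0$. At $\delta=\delta_+$, it gives $q\le2\eta'/\delta_+\le\frac25\kappa\varepsilon^{-1/2}$. Lemma 4, applied to the counters with the function $V$, then forces $F_1>0$.

Next, expand $\nabla\Phi$ at $\theta^*$ and average. Since $\mathbb EG^2\le C$,

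$$(\mathbb E\mu-\lambda^*e_S,\,-F_2)=K\,(\mathbb Ew-w^*,\,\beta)+O(\varepsilon).$$

The first block on the left is $O(\varepsilon)$ by (26). Hence $\beta=-k_0F_2+O(\varepsilon)$, where $k_0>0$ is the last diagonal entry of $K^{-1}$. At $\beta=\pm\varepsilon^{3/4}$, the sign of $F_2$ is therefore opposite to that of $\beta$.

The Poincaré–Miranda theorem now gives a point with $F_1=F_2=0$. By symmetry, $\mathbb Ep=P$ there. At that point (27) yields

$$q\le\frac{\eta'}\delta-\frac\varepsilon{\delta^3}+\frac{Ch}\delta\le\frac{\kappa(\eta')}{\sqrt\varepsilon}+C\varepsilon^{-1/4}\log\frac1\varepsilon,$$

because $\max_{u>0}(\eta'u-\varepsilon u^3)=\kappa(\eta')\varepsilon^{-1/2}$.

Finally, $Q(t)\le\widehat Q(t)$ by induction on (2). So $\overline Q\le q$, and the drop rate is at most $q/N_Q\le C\varepsilon^{3/2}\le D$. ∎

## Appendix G: Proof of Theorem 2

**Part 1.** Suppose the claim fails. By Theorem 1, there are then feasible monotone per-node policies with $\sqrt\varepsilon\,\overline Q\to\kappa$ along a sequence $\varepsilon\to0$. We show that this forces $V$ to be additive on an open box, which is impossible.

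Use the objects $\delta,f,\nu_\varepsilon$ of Appendix E, with $W=V$. By (22) and (24),

$$\int\mathbf 1\cdot x\,d\nu_\varepsilon\le\tfrac23\eta+o(1),\qquad\overline\Delta=o(\delta^2).\tag{28}$$

Pass to a subsequence along which $\nu_\varepsilon$ converges weakly to a probability measure $\nu$. Note that $\nabla f\to\nabla V$ locally uniformly in $\mathcal O$.

*Step 1: The limit does not charge the boundary.* Apply (17) and (22) to a fixed $\psi\in C_c^\infty(\mathbb R^d)$. This gives $\int\mathcal L\psi\,d\nu\le\eta/3$. Take $\psi(x)=Nt^2\psi_0(x_i/t)\zeta(x)$, where $\psi_0$ and $\zeta\ge0$ are smooth and compactly supported, and $\psi_0''(0)=1$. As $t\to0$, bounded convergence gives

$$\tfrac12N\Sigma_{ii}\int_{\{x_i=0\}}\zeta\,d\nu\le\eta/3.$$

Since $N$ and $\zeta$ are arbitrary, $\nu(\mathcal O)=1$.

*Step 2: The limit has a smooth density.* Apply (17) and (22) to $f+t\psi$, with $\psi\in C_c^\infty(\mathcal O)$ and $t\in\mathbb R$ fixed. Near the support of $\psi$, Lemma 6 holds with a constant $G$. Elsewhere it holds with the same $G$ as before. Using (23) and (28), we obtain

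$$\int[\mathcal L(V+t\psi)-\mathcal LV]\,d\nu\le0\quad\text{for all }t.$$

The term linear in $t$ must vanish, so

$$\int\big[\tfrac12\operatorname{tr}(\Sigma\nabla^2\psi)-\nabla V^TA\nabla\psi\big]d\nu=0.$$

Thus $\nu$ is a distributional solution of an elliptic equation with smooth coefficients, and has a smooth density in $\mathcal O$. This density is positive on some open box $\mathcal B$ with compact closure in $\mathcal O$.

*Step 3: The relay rates determine $\partial_nV$.* Fix $n$. Let $\mathcal E$ be the event that the following hold at $\theta^*$:

- $\|\mathbf H\|\le C$.
- Every link other than the R-D link of RS $n$ has all its gains below half its cutoff.
- The surplus of that R-D link with $k=0$ exceeds its surplus in every mode with $k\ge1$ by at least $c$.

Interlacing is almost surely strict, so $\Pr[\mathcal E]>0$ for suitable constants. On $\mathcal E$, the gap is at least $c/2$ unless RS $n$ transmits with $k=0$.

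Let $p(s)$ be the least power supporting rate $s$ in that mode. Its derivative is the water level, so $(\log p')'\in[1/N_T,1]$ almost everywhere. The optimal rate $s^\circ$ at $\theta_f$ solves $\gamma_n^*p'(s^\circ)=w_n$, where $w_n=w_n^*+\delta\partial_nf(x)$. In that mode the gap is at least $\gamma_n^*[p(s)-p(s^\circ)-p'(s^\circ)(s-s^\circ)]$. So, whichever mode is chosen,

$$\Delta\ge c\min\{1,\ |\gamma_n^*p'(s_n(Q_n,\mathbf H))-w_n|^2\}\quad\text{on }\mathcal E.$$

Let $\omega_\varepsilon(q)$ be the lower median of $\gamma_n^*p'(s_n(q,\mathbf H))$ given $\mathcal E$. It is nondecreasing in $q$. Since $\mathbf H$ is independent of the past, the conditional mean gap is at least $c\min\{1,|\omega_\varepsilon(Q_n)-w_n|^2\}$. Define the nondecreasing function

$$u_\varepsilon(x_n)=\big(\omega_\varepsilon(x_n/\delta)-w_n^*\big)/\delta.$$

By (28), $u_\varepsilon(x_n)-\partial_nV(x)\to0$ in $\nu_\varepsilon$-probability on $\mathcal B$.

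Take $x,x'\in\mathcal B$ with $x_n<x_n'$. Fixed small neighborhoods of these points have $\nu_\varepsilon$-mass bounded below, so they contain points where this difference is small. Monotonicity of $u_\varepsilon$ gives $\partial_nV(x)\le\partial_nV(x')$. By continuity, $\partial_nV$ depends only on $x_n$ in $\mathcal B$.

*Step 4: The contradiction.* Step 3 applies to every RS, so $V=\sum_iV_i(x_i)$ on $\mathcal B$. Differentiating (10) in $x_i$ gives

$$\tfrac12\Sigma_{ii}V_i'''-V_i''\,(A\nabla V)_i+1=0.$$

Hence $V_i''$ does not vanish on any interval. Differentiating again in $x_j$, $j\ne i$, gives $A_{ij}V_i''(x_i)V_j''(x_j)=0$. So $A$ is diagonal, contrary to Lemma 2.

**Part 2.** Let $W_i$ be the $i$th summand in (14). It is convex, because $\operatorname{Ai}'(u)^2-u\operatorname{Ai}(u)^2=\int_u^\infty\operatorname{Ai}^2>0$. The Airy equation gives

$$\tfrac12\Sigma_{ii}W_i''-\tfrac12a_i(W_i')^2+x_i=z_1/b_i.$$

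The derivative $|W_i'|$ has order $1/x_i$ near $0$ and order $\sqrt{x_i}$ at infinity. The displayed equation and its derivative then give (9), so $W^a$ is regular.

The hypothesis on $A$ implies

$$\mathcal LW^a+\mathbf 1\cdot x\le\eta_a,\qquad\mathcal LW^{\varrho a}+\mathbf 1\cdot x\ge\eta_{\varrho a}=\varrho^{-1/3}\eta_a.$$

Apply Lemma 5 to $W^a$ and Lemma 4 to $W^{\varrho a}$. The ratio of the two leading constants is $\kappa(\eta_a)/\kappa(\eta_{\varrho a})=\sqrt\varrho$. ∎

## References

[1] R. Wang, V. K. N. Lau and Y. Cui, "Queue-aware distributive resource control for delay-sensitive two-hop MIMO cooperative systems," arXiv:1010.0287, 2010.

[2] N. Zlatanov, R. Schober and P. Popovski, "Buffer-aided relaying with adaptive link selection," arXiv:1202.5349, 2012.

[3] R. Wang and V. K. N. Lau, "Delay-aware two-hop cooperative relay communications via approximate MDP and stochastic learning," *IEEE Trans. Inf. Theory*, 2013.

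[4] Y. Cui, V. K. N. Lau and E. Yeh, "Delay optimal buffered decode-and-forward for two-hop networks with random link connectivity," *IEEE Trans. Inf. Theory*, 2015.

[5] B. Zhou, Y. Cui and M. Tao, "Stochastic throughput optimization for two-hop systems with finite relay buffers," arXiv:1408.3458, 2014.

[6] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 2002.

[7] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, 2007.

[8] Vineeth B. S. and U. Mukherji, "On the tradeoff of average delay and average power for fading point-to-point links with monotone policies," arXiv:1309.5686, 2013.

[9] T. Qu and S. M. Varma, "Efficiency-reward trade-off in queues with dynamic arrivals," arXiv:2602.00351, 2026.

[10] J. Kim and R. S. Randhawa, "The value of dynamic pricing in large queueing systems," *Oper. Res.*, 2018.

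[11] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," *IEEE Trans. Autom. Control*, 2011.

[12] S. Meyn, "Stability and asymptotic optimality of generalized MaxWeight policies," *SIAM J. Control Optim.*, 2009.

[13] J. M. Harrison, "Heavy traffic analysis of a system with parallel servers: asymptotic optimality of discrete-review policies," *Ann. Appl. Probab.*, 1998.

[14] A. Braverman, I. Gurvich and J. Huang, "On the Taylor expansion of value functions," *Oper. Res.*, 2020.

[15] J.-M. Lasry and P.-L. Lions, "Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints," *Math. Ann.*, 1989.

[16] A. B. Dieker and J. Warren, "On the largest-eigenvalue process for generalized Wishart random matrices," arXiv:0812.1504, 2008.

[17] P. J. Forrester and T. Nagao, "Determinantal correlations for classical projection processes," arXiv:0801.0100, 2008.

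[18] A. Arapostathis, V. S. Borkar and M. K. Ghosh, *Ergodic Control of Diffusion Processes*. Cambridge University Press, 2012.

[19] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[20] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[21] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.
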